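\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of the Message Error Bounds\\ for the Sum-Product Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loopy Belief Propagation (LBP) is a standard method of approximate inference in graphical models, and much of its analysis rests on how one update transforms an error in the incoming messages. Shi, Schonfeld and Tuninetti bounded the outgoing multiplicative error from above and below in terms of three dynamic ranges. Their proof, like recent proofs of the related contraction bound for positive matrices, reduces the problem to an extremal one and solves it by differentiation. In this paper, we prove their theorem in full by writing the error as one plus a relative covariance and comparing its numerator and denominator with the same quantity. The only inequalities needed are $XY\le X$ and $XY\le Y$ on the unit interval, and the nonnegativity of one square. The argument covers discrete and continuous variables and gives both bounds at once. We then read off the exact worst-case error of a given potential, and recover a distance bound and a convergence condition for LBP.
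\end{abstract}

\section{Introduction}
\label{sec:intro}

Exact marginals of a distribution in many variables are usually too costly to compute. The sum-product algorithm replaces this computation by local exchanges of messages along the edges of a graph \citep{kfl01}. It is exact on trees. On graphs with cycles, where it is called loopy belief propagation (LBP), it may oscillate or have several fixed points, so one needs to know how errors in the messages propagate.

\citet{ihler05} measured such errors by their dynamic range and proved that each update contracts this measure. \citet{mooij07} obtained convergence conditions by bounding the derivative of the update in the corresponding norm. \citet{shi10} turned to the values of the error of a normalized message. Their main result, Theorem~1 of that paper, confines these values to an explicit interval and underlies their distance bounds on beliefs.

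The inequality behind that theorem is much older than LBP. \citet{karamata48} bounded the ratio of the mean of a product to the product of the means, and \citet{lupas78} extended his bound to positive linear functionals. The same inequality is a nonlinear form of the contraction theorem of \citet{birkhoff57}, of which \citet{cavazos03} and \citet{carroll04} gave elementary derivations. More recently, \citet{cohen23} proved the nonlinear form for general cones, and \citet{krit26} gave a direct elementary proof of it for positive matrices.

In this paper, we reduce the theorem of Shi et al.\ to Karamata's inequality and prove that inequality by two one-line estimates. None of the results above is assumed. Specifically, Section~\ref{sec:error} states the theorem, compares the available proofs, and identifies the exact worst-case error. Section~\ref{sec:beliefs} draws the consequences for beliefs and for convergence, and Section~\ref{sec:conclusion} concludes. The whole proof of the theorem is the first item of Appendix~A.

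\section{Message-Error Propagation in One Sum-Product Update}
\label{sec:error}

\subsection{Belief Propagation Updates}

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a finite graph with positive node potentials $\psi_t(x_t)$ and positive edge potentials $\psi_{ts}(x_t,x_s)$. Write $\Gamma_t$ for the set of neighbors of $t$. Synchronous LBP computes messages and beliefs by
\[
m^{i+1}_{ts}(x_s)\propto\int\psi_{ts}(x_t,x_s)M^i_{ts}(x_t)\,dx_t,\qquad
M^i_{ts}\propto\psi_t\prod_{u\in\Gamma_t\setminus s}m^i_{ut},\qquad
B^i_t\propto\psi_t\prod_{u\in\Gamma_t}m^i_{ut},
\]
where each function is normalized to have integral one. For discrete variables the integrals are sums. We assume throughout that the normalizing integrals are finite, and we put
\[
\psi_{t\star}(x_t)=\int\psi_{ts}(x_t,x_s)\,dx_s .
\]

\subsection{Approaches to Bound Message Errors}

\citet{shi10}, following \citet{ihler05}, first use a convexity argument to replace three functions by two-valued ones. This leaves a rational function of five masses. They state which one-parameter family contains its maximum, differentiate along that family, and treat the lower bound by analogy.

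The two recent proofs of the nonlinear Birkhoff inequality are not phrased in terms of LBP, but they also lead to the theorem. \citet[Theorem~2.6]{cohen23} apply a diameter bound to two auxiliary vectors, invert two M\"obius maps, minimize by differentiation, and pass to a limit. \citet[Section~2]{krit26}, whose proof is the simplest complete one we have seen, works in finite dimension. He moves the coordinates one at a time to extreme values, merges them into two groups, and checks that merging does not increase the ranges. He then brings the resulting $2\times2$ matrices to a normal form and maximizes by logarithmic differentiation.

This paper contributes the following.
\begin{enumerate}
\item We give a proof with no reduction to two-valued functions or to dimension two, and with no optimization problem to solve. The idea is to use a \emph{mixed moment} $z$ as the only parameter. After rescaling, both means are at least $z$, and replacing them by $z$ raises the covariance while lowering the product of the means.
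\item We obtain the exact worst-case error of each potential from the case of equality. We also show by an example which notion of potential strength the theorem requires.
\end{enumerate}

The ingredients are classical. Bounding a mixed moment by either mean is the usual route to covariance bounds with prescribed means; see \citet{hossjer21}. The square we complete is the two-term Cauchy--Schwarz inequality. We did not have the texts of Karamata and Lupa\c{s} at hand and cite their content from memory. As we recall it, Lupa\c{s} starts from the same kind of pointwise inequalities, bounds the ratio in terms of one mean, and then optimizes over that mean. What we offer is the shorter argument, and not the inequality itself.

\subsection{Message-Error Measures}

Suppose that the incoming product $M_{ts}$ is multiplied by a positive function $E_{ts}$, the \emph{incoming error product}. The normalized outgoing message is then multiplied by the \emph{outgoing error}
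\begin{equation}
\label{eq:error}
e_{ts}(x_s)=
\frac{\int\psi_{ts}(x_t,x_s)M_{ts}(x_t)E_{ts}(x_t)\,dx_t}{\int\psi_{t\star}(x_t)M_{ts}(x_t)E_{ts}(x_t)\,dx_t}
\cdot
\frac{\int\psi_{t\star}(x_t)M_{ts}(x_t)\,dx_t}{\int\psi_{ts}(x_t,x_s)M_{ts}(x_t)\,dx_t}.
\end{equation}
We do not require $M_{ts}$ to come from a fixed point. The \emph{dynamic range} of a positive function $h$, of one or several variables, is
\[
d(h)=\sqrt{\sup h/\inf h}.
\]
It is unchanged by scaling, and it satisfies $d(1/h)=d(h)$ and $d(hk)\le d(h)d(k)$. The bounds will be expressed through the function
\[
K(a,c)=\frac{ac+1}{a+c}=a-\frac{a^2-1}{a+c},\qquad a,c\ge1,
\]
which is symmetric, nondecreasing in each argument, and at most $a$.

\subsection{Strength of Potential Functions}

We measure the strength of $\psi_{ts}$ by its dynamic range $d(\psi_{ts})$, as \citet{shi10} do when they announce their bound and when they prove it. We take $d(\psi_{ts})$ and $d(E_{ts})$ to be finite, so that the bound is defined. Then $d(\psi_{t\star})\le d(\psi_{ts})$ is finite as well.

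Equation~(9) of their paper uses the same symbol for a second measure, due to \citet{ihler05}. To keep the two apart we write it as
\[
\tilde d(\psi_{ts})=\sup_{x,x',y,y'}
\left(\frac{\psi_{ts}(x,y)\,\psi_{ts}(x',y')}{\psi_{ts}(x',y)\,\psi_{ts}(x,y')}\right)^{1/4}.
\]

\subsection{Upper and Lower Bounds on Message Errors}

\begin{theorem}[{\citealp[Theorem~1]{shi10}}]
\label{thm:main}
For every $x_s$, the outgoing error satisfies
\[
\left(\frac{d(\psi_{ts})d(\psi_{t\star})+d(E_{ts})}{d(\psi_{ts})d(\psi_{t\star})d(E_{ts})+1}\right)^2
\le e_{ts}(x_s)\le
\left(\frac{d(\psi_{ts})d(\psi_{t\star})d(E_{ts})+1}{d(\psi_{ts})d(\psi_{t\star})+d(E_{ts})}\right)^2 .
\]
\end{theorem}

We prove this in Appendix~A. The potential enters the estimate only through the dynamic range of $\psi_{ts}(\cdot,x_s)/\psi_{t\star}$. Setting
\[
\rho_{ts}=\sup_{x_s}\,d\bigl(\psi_{ts}(\cdot,x_s)/\psi_{t\star}\bigr),
\]
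we therefore get a sharper statement from the same proof.

\begin{theorem}[Exact Worst-Case Error]
\label{thm:exact}
We have $\rho_{ts}\le\min\{d(\psi_{ts})d(\psi_{t\star}),\,\tilde d(\psi_{ts})^2\}$ and
\[
K\bigl(\rho_{ts},d(E_{ts})\bigr)^{-2}\le e_{ts}(x_s)\le K\bigl(\rho_{ts},d(E_{ts})\bigr)^{2}.
\]
On finite alphabets, for each fixed $\psi_{ts}$ and each prescribed value of $d(E_{ts})$, the two sides are the infimum and the supremum of $e_{ts}(x_s)$ over $x_s$, $M_{ts}$ and $E_{ts}$.
\end{theorem}

The details are also in Appendix~A. Theorem~\ref{thm:exact} supplies a valid bound in terms of $\tilde d$. In contrast, one cannot simply substitute $\tilde d(\psi_{ts})$ for $d(\psi_{ts})$ in Theorem~\ref{thm:main}. With rows indexed by $x_t$, let
\[
\psi_{ts}=\begin{pmatrix}17&17\\2&32\end{pmatrix},\qquad M_{ts}\propto(1,4),\qquad E_{ts}\propto(4,1).
\]
Here $\tilde d(\psi_{ts})=2$, $d(\psi_{t\star})=1$ and $d(E_{ts})=2$, so the substituted upper bound would be $25/16$. But the first entry of the message changes from $25/170$ to $19/68$, an error of $19/10$. One may still move single-variable factors of $\psi_{ts}$ into the node potentials before applying Theorem~\ref{thm:main}, provided that $\psi_{t\star}$ and the messages are those of the new factorization.

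\section{Distance Bounds on Beliefs}
\label{sec:beliefs}

We briefly recover two applications made by \citet[Corollary~7 and Theorem~4]{shi10}. Neither is needed for the proof of Theorem~\ref{thm:main}.

Consider two runs of synchronous LBP whose initial messages have finite dynamic range, as all messages do after one update. Let $e^i_{ts}$ be the ratio of their messages at iteration $i$, and put $E^i_{ts}=\prod_{u\in\Gamma_t\setminus s}e^i_{ut}$. The ratio of their beliefs at $s$, before normalization, is $E^i_s=\prod_{t\in\Gamma_s}e^i_{ts}$. With $a_{ts}=d(\psi_{ts})d(\psi_{t\star})$, the two sides of Theorem~\ref{thm:main} give
\begin{equation}
\label{eq:recursion}
d(E^{i+1}_{ts})\le\prod_{u\in\Gamma_t\setminus s}d(e^{i+1}_{ut})
\le\prod_{u\in\Gamma_t\setminus s}K\bigl(a_{ut},d(E^i_{ut})\bigr)^2 .
\end{equation}

\begin{corollary}[Non-Uniform Distance Bound]
Let $\varepsilon^1_{ts}=\prod_{u\in\Gamma_t\setminus s}a_{ut}^2$ and $\varepsilon^{i+1}_{ts}=\prod_{u\in\Gamma_t\setminus s}K(a_{ut},\varepsilon^i_{ut})^2$. Then, for $n\ge1$,
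\[
\bigl|\log E^{n+1}_s(x_s)\bigr|\le2\sum_{t\in\Gamma_s}\log K(a_{ts},\varepsilon^n_{ts}).
\]
\end{corollary}

\begin{proof}
Since $K(a,c)\le a$ and $K$ is nondecreasing, \eqref{eq:recursion} yields $d(E^n_{ts})\le\varepsilon^n_{ts}$ by induction. Now apply Theorem~\ref{thm:main} to each factor of $E^{n+1}_s$.
\end{proof}

\begin{corollary}[Uniform Convergence Condition]
Synchronous LBP converges to a unique fixed point if
\[
\kappa:=\max_{t\in\mathbb V,\ s\in\Gamma_t}\ \sum_{u\in\Gamma_t\setminus s}\frac{a_{ut}-1}{a_{ut}+1}<\frac12 .
\]
\end{corollary}

\begin{proof}
We use the contraction argument of \citet{mooij07}. We have $K(a,1)=1$ and
\[
\frac{\partial\log K(a,c)}{\partial\log c}=\frac{(a^2-1)c}{(a+1)^2c+a(c-1)^2}\le\frac{a-1}{a+1},
\]
so $\log K(a,c)\le\frac{a-1}{a+1}\log c$. By \eqref{eq:recursion}, an update multiplies $\max_{t,s}\log d(E^i_{ts})$ by at most $2\kappa<1$. This quantity is the distance between the two runs when each is represented by the bounded functions $\log(M^i_{ts}/\psi_t)$, in the supremum norm modulo constants. That space is complete, so Banach's theorem shows that the incoming products converge to a unique fixed point. They determine the outgoing messages, and do so continuously by Theorem~\ref{thm:main}.
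\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We proved the message error bounds of Shi, Schonfeld and Tuninetti by viewing the error as the mean of a product divided by the product of the means. One mixed moment controls both the covariance and the product of the means, which removes the extremal analysis. The case of equality gave the exact worst-case error of each potential on a finite alphabet, and iterating the bounds recovered a distance bound on beliefs and a convergence condition.

\section*{Appendix A. Detailed Proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

\medskip\noindent
We write $\av{\cdot}$ for the mean under a probability measure.

\begin{lemma}[Karamata's Inequality]
\label{lem:ratio}
If $f$ and $g$ are positive measurable functions with $d(f)\le a$ and $d(g)\le c$, then
\[
\frac{\av{fg}}{\av f\av g}\le\left(\frac{ac+1}{a+c}\right)^2 .
\]
\end{lemma}

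\begin{proof}
Scale $f$ and $g$ to have infimum $1$. Then $f=1+(a^2-1)X$ and $g=1+(c^2-1)Y$ for some functions $X,Y$ with values in $[0,1]$. Put $z=\av{XY}$. Since $XY\le X$ and $XY\le Y$, both $\av X$ and $\av Y$ are at least $z$. Hence
\begin{align}
\av{fg}-\av f\av g&=(a^2-1)(c^2-1)\bigl(z-\av X\av Y\bigr)\le(a^2-1)(c^2-1)\,z(1-z),\label{eq:cov}\\
\av f\av g&\ge(1-z+a^2z)(1-z+c^2z)=(a+c)^2\,z(1-z)+(1-z-acz)^2.\label{eq:means}
\end{align}
By \eqref{eq:means}, $z(1-z)\le\av f\av g/(a+c)^2$. Inserting this in \eqref{eq:cov} gives
\[
\frac{\av{fg}}{\av f\av g}\le1+\frac{(a^2-1)(c^2-1)}{(a+c)^2}=\left(\frac{ac+1}{a+c}\right)^2.\qedhere
\]
\end{proof}

Now fix $x_s$, and abbreviate $p=\psi_{ts}(\cdot,x_s)$, $q=\psi_{t\star}$, $M=M_{ts}$ and $E=E_{ts}$. Take means under the probability density proportional to $qM$. Then \eqref{eq:error} reads
\[
e_{ts}(x_s)=\frac{\int pME\,\int qM}{\int qME\,\int pM}=\frac{\av{(p/q)E}}{\av{p/q}\av{E}} .
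\]
Since $d(p/q)\le d(p)d(q)\le d(\psi_{ts})d(\psi_{t\star})$, the lemma with $a=d(\psi_{ts})d(\psi_{t\star})$ and $c=d(E)$ gives the upper bound. Exchanging $p$ and $q$ inverts the middle fraction and leaves $d(p/q)$ unchanged. The same bound therefore holds for $1/e_{ts}(x_s)$, and this is the lower bound.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:exact}}

\medskip\noindent
Keep the notation above. The preceding proof shows that $\rho_{ts}\le d(\psi_{ts})d(\psi_{t\star})$, and it gives the two error bounds when we take $a=\rho_{ts}$. Next, by the definition of $\tilde d$,
\[
\psi_{ts}(x,x_s)\,\psi_{ts}(x',y)\le\tilde d(\psi_{ts})^4\,\psi_{ts}(x',x_s)\,\psi_{ts}(x,y).
\]
Integration over $y$ gives $p(x)q(x')\le\tilde d(\psi_{ts})^4\,p(x')q(x)$ for all $x,x'$. Thus $\rho_{ts}\le\tilde d(\psi_{ts})^2$.

Finally, let the alphabets be finite, put $a=\rho_{ts}$, and let $c$ be the prescribed value of $d(E)$. If $a=1$ or $c=1$, both bounds equal $1$ and there is nothing to prove. Otherwise choose $x_s$ with $d(p/q)=a$, and let $x^+$ and $x^-$ be states at which $p/q$ is largest and smallest. Let $E$ equal $c^2$ at $x^+$ and $1$ elsewhere. Choose $M$ so that the density proportional to $qM$ has mass $1/(1+ac)$ at $x^+$ and the remaining mass at $x^-$.

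On these two states, $X$ and $Y$ both equal the indicator of $x^+$, so $\av X=\av Y=z=1/(1+ac)$. Hence \eqref{eq:cov} and \eqref{eq:means} are equalities and the square in \eqref{eq:means} vanishes, which gives $e_{ts}(x_s)=K(a,c)^2$. This $M$ is a limit of strictly positive ones, and \eqref{eq:error} is continuous in $M$, so the supremum is as claimed. Exchanging $p$ and $q$ gives the infimum.\hfill$\square$

\end{document}
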